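# Remainder size and spatial adaptation for varying bandwidth density estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Hössjer (1996) expanded a general class of iterated varying bandwidth density estimators into a non-random part, a sum of independent variables and a remainder that is smaller by a power of $n$. We determine how much spatial adaptivity such an expansion permits. The criterion is the maximal mean integrated squared error, on an interior interval, over a Besov ball $B^s_{p\infty}$ of densities bounded away from zero and infinity. Here $1\le p<2$ and $s\ge 1/p$ are known, and $\gamma=1/p-1/2$.

First, for smooth kernels and clipping functions, a fixed number of iterations and non-random bandwidths subject to mild conditions, no member of Hössjer's class improves on the rate of the ordinary kernel estimator. Second, among all estimators whose remainder is at most $\varepsilon\le1$ times the linear term, in root mean square at each point and each density, the best risk has exact order

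$$\min\big\{n^{-2s/(2s+1)}\varepsilon^{-4\gamma/(2s+1)},\ n^{-2(s-\gamma)/(2(s-\gamma)+1)}\big\}.$$

An explicit varying bandwidth estimator attains it. Third, if only a normal approximation with error $\varepsilon$ is required, with $\varepsilon$ small but not below a fixed power of $1/n$, and randomization is allowed, then $1/\varepsilon$ is replaced by $\sqrt{\log(1/\varepsilon)}$.

*Mathematics Subject Classifications:* 62G07, 62G20, 62C20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$, and write

$$Y(x;h)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=K(u/h)/h,$$

for the kernel estimator. When $f$ has spikes, one would like $h$ to depend on location. Hössjer (1996) starts from $\hat f_1=Y(\cdot\,;h_1)$ and studies the recursion

$$\hat f_k(x)=\frac1{nh_k}\sum_{i=1}^n\hat\beta_k(x,X_i)\,K\Big(\frac{(x-X_i)\hat\alpha_k(x,X_i)}{h_k}\Big),\qquad k=2,\dots,t,\tag{1.1}$$

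where $\hat\alpha_k$ and $\hat\beta_k$ are smooth functionals of $\hat f_{k-1}$. This covers the proposals of Abramson (1982), Ruppert and Cline (1994) and Jones et al. (1995), among others. For smooth positive $f$ and bandwidths of common order $h$, his Theorem 5.1 gives

$$\hat f_t(x)=\text{non-random part}+\frac1n\sum_{i=1}^n\big(L(x,X_i)-EL(x,X_1)\big)+\text{remainder},\tag{1.2}$$

with an effective kernel $L$ and a remainder smaller than $(nh)^{-1/2}$ by a power of $n$.

The standard test of adaptation to spikes is the integrated risk over a Besov ball with $p<2$. Linear estimators miss the minimax rate there (Nemirovskii 1985, Donoho et al. 1996). Thresholding and test-based local bandwidths do better; see Delyon and Juditsky (1996), Lepski et al. (1997) and Duval and Schmisser (2024). We ask whether the estimators (1.1) do better too, and how well any estimator can do while keeping an expansion (1.2).

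The first answer is negative (Theorem 4.1). The second is an exact trade-off between risk and remainder, which covers the whole range from the linear rate to the minimax rate (Theorem 4.2). A polynomially small remainder always costs a power of $n$, whereas a polynomially accurate normal approximation costs only a power of $\log n$ (Theorem 4.3). Table 1 shows a special case.

**Table 1.** Best maximal mean integrated squared error for densities of bounded variation, under the conditions of Sect. 4

| Estimators | Order |
|---|---|
| Linear (known) | $n^{-1/2}$ |
| The class (1.1) | $n^{-1/2}$ |
| Relative remainder $\le\varepsilon$ at each $x$ | $(n\varepsilon)^{-2/3}\wedge n^{-1/2}$ |
| Relative remainder $\le\varepsilon$ in $L^2(dx)$ | $n^{-2/3}\varepsilon^{-1/3}\wedge n^{-1/2}$ |
| Within $\varepsilon$ of a normal law at each $x$ | $n^{-2/3}\log^{1/3}(1/\varepsilon)$ |
| Unrestricted (known) | $n^{-2/3}$ |

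The closest earlier results are the two end points just cited. Pötscher and Leeb (2009) show that particular thresholding rules are far from normal under moving parameters. Low (1995) and Derumigny and Schmidt-Hieber (2023) prove unavoidable trade-offs between bias and variance, and we follow them in studying the mean of an estimator along a path of densities. Chakraborty et al. (2026) study minimax risk when the influence of each observation is restricted. We restrict only the interactions between observations. We know of no earlier determination of the rates between the two end points under such a restriction.

Section 2 defines the remainder size and the rates, and Sect. 3 the estimator that attains them. The main results are in Sect. 4, followed by examples in Sect. 5 and open points in Sect. 6. All proofs are in the appendices.

The positive constants $c$ and $C$ may vary between occurrences. They never depend on $n$, $f$, $x$, $\varepsilon$ or the tuning parameters $h$ and $\lambda$. We write $\|Z\|_{L^r}=(E|Z|^r)^{1/r}$ for random variables, and $\|g\|_r$ for the Lebesgue norm of a function on $\Omega=[-\frac12,\frac12]$.

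## 2 Remainder size and risk order

Let $\mathcal F$ be the set of densities on $[-1,1]$ with $\frac14\le f\le1$. Throughout, we fix

$$1\le p<2,\qquad s\ge1/p,\qquad B>0,\qquad\gamma=1/p-1/2 .$$

Let $\Sigma$ consist of those $f\in\mathcal F$ that agree on $[-1,1]$ with $\frac12+g$ for some $g$ satisfying

$$\|g\|_{L^p(\mathbb R)}+\sup_{u>0}u^{-s}\|\Delta_u^{\lfloor s\rfloor+1}g\|_{L^p(\mathbb R)}\le B,\qquad\Delta_ug=g(\cdot+u)-g.\tag{2.1}$$

Estimators are jointly measurable and may use independent randomization. The risk is

$$\mathcal R(\hat f)=\sup_{f\in\Sigma}E_f\|\hat f-f\|_2^2 .$$

The best expansion of the type (1.2) is given by the Hájek projection:

$$W(x)=\sum_{i=1}^n\big(E_f[\hat f(x)\mid X_i]-E_f\hat f(x)\big),\qquad R(x)=\hat f(x)-E_f\hat f(x)-W(x).$$

We define the *relative remainder* as

$$\rho_f(x)=\|R(x)\|_{L^2}/\|W(x)\|_{L^2},\qquad 0/0=0 .$$

Suppose some expansion (1.2) has linear term $W'$ and remainder $R'$, with $\|R'\|_{L^2}\le\varepsilon\|W'\|_{L^2}$ and $\varepsilon\le\frac12$. Orthogonal projection gives $\|R\|_{L^2}\le\|R'\|_{L^2}$ and $\|W-W'\|_{L^2}\le\|R'\|_{L^2}$, so

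$$\rho_f(x)\le2\varepsilon.\tag{2.2}$$

Lower bounds in terms of $\rho_f$ therefore cover every effective kernel, however it depends on $f$.

For $1\le\lambda\le\infty$, put

$$r_n(\lambda)=n^{-2s/(2s+1)}(\lambda\wedge\lambda_n)^{4\gamma/(2s+1)},\qquad\lambda_n=n^{1/(4(s-\gamma)+2)}.$$

Then $r_n(1)$ is the minimax rate, and $r_n(\infty)=n^{-2(s-\gamma)/(2(s-\gamma)+1)}$ is the linear rate. With $\lambda\in[1,\lambda_n]$ we associate

$$h=(n\lambda^{4\gamma})^{-1/(2s+1)},\qquad\sigma=(nh)^{-1/2}.\tag{2.3}$$

These satisfy

$$\sigma^2=r_n(\lambda),\qquad h^s=\lambda^{1-2/p}\sigma,\qquad\lambda^2h\le1,\qquad\lambda\sigma\le1.\tag{2.4}$$

Indeed, $\lambda^2h$ and $\lambda\sigma$ increase with $\lambda$, and at $\lambda_n$ they equal $1$ and $h^{s-1/p}$.

## 3 Recursive formulas for an estimator and its effective kernel

For our construction we assume:

**(K)** The kernel $K$ is Lipschitz, is supported on $[-\frac12,\frac12]$ and integrates to one. Its moments of orders $1,\dots,\lfloor s\rfloor$ vanish, and $\int K(u)K(vu)\,du\ge0$ for all $v>0$.

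For $s<2$ a triangular density will do. For general $s$, take the kernel with Fourier transform $1-(1-\hat K_0)^m\ge0$, where $2m>s$ and $K_0$ is a sufficiently narrow symmetric triangular density. Under (K), the standard approximation and embedding theorems for Besov spaces (Härdle et al. 1998, Chap. 9) give

$$\|K_h*f-f\|_p\le Ch^s,\qquad\|K_h*f-f\|_2\le Ch^{s-\gamma},\qquad f\in\Sigma,\ h\le1.\tag{3.1}$$

Given any $h\in[1/n,1]$ and $\lambda\ge1$, put

$$h_k=2^{1-k}h,\qquad\sigma_k=(nh_k)^{-1/2},\qquad Y_k=Y(x;h_k),$$

and let $t$ be the largest index with $nh_t\ge1$. Define

$$\psi_k(u)=\int_0^u\frac{\cosh v}{2^k+\cosh v}\,dv .$$

Starting from $\tilde f_1(x)=Y_1$, we use each estimate as the pilot for the next:

$$\tilde f_k(x)=\tilde f_{k-1}(x)+\lambda\sigma_k\,\psi_k\Big(\frac{Y_k-\tilde f_{k-1}(x)}{\lambda\sigma_k}\Big),\qquad k=2,\dots,t.\tag{3.2}$$

This is a smooth relative of the bandwidth comparisons of Lepski et al. (1997) and of the stagewise aggregation of Belomestny and Spokoiny (2007).

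Since $\tilde f_k(x)$ lies between $\tilde f_{k-1}(x)$ and $Y_k$, the intermediate value theorem gives a largest $\hat h(x)\in[h_t,h]$ with

$$\tilde f_t(x)=Y(x;\hat h(x)).$$

So $\tilde f_t$ is a varying bandwidth estimator, and it is non-negative if $K$ is.

Let $\tau_k$ be the result of (3.2) when every $Y_j$ is replaced by $y_j=EY_j$. Put

$$u_k=\frac{y_k-\tau_{k-1}}{\lambda\sigma_k},\qquad U(x)=1\wedge\max_{2\le k\le t}|u_k|,$$

with $U=0$ if $t=1$. The effective kernels are $L_1(x,z)=K_{h_1}(x-z)$ and

$$L_k(x,z)=(1-\psi_k'(u_k))L_{k-1}(x,z)+\psi_k'(u_k)K_{h_k}(x-z).$$

**Proposition 3.1** *Assume* (K). *Let $W_t(x)=n^{-1}\sum_i(L_t(x,X_i)-EL_t(x,X_1))$. For all $h\in[1/n,1]$, $\lambda\ge1$, $f\in\mathcal F$ and $x\in\Omega$,*

$$\|\tilde f_t(x)-E\tilde f_t(x)-W_t(x)\|_{L^2}\le\frac C\lambda\Big(U(x)+\frac1\lambda\Big)\|W_t(x)\|_{L^2}.$$

This expansion needs no smoothness of $f$.

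## 4 Regularity conditions and main results

The following conditions concern the class (1.1) and are used only in Theorem 4.1.

**(i)** We have $\hat\alpha_k(x,z)=\chi(P_k(x,z;\xi\circ\hat f_{k-1}))$ and $\hat\beta_k(x,z)=\chi(Q_k(x,z;\xi\circ\hat f_{k-1}))$. None of $t,K,\xi,\chi,P_k,Q_k$ depends on $n$. The kernel is $C^\infty$ with compact support. The clipping functions $\xi,\chi\in C^\infty(\mathbb R)$ have positive lower bounds and bounded derivatives of every positive order.

**(ii)** We have $P_k(x,z;g)=\sum_{l=0}^{l_k}P_{kl}(x,z;g)(z-x)^l$. If $g(u;\boldsymbol\theta)\ge\inf\xi$ is smooth in $u$ and in a finite dimensional parameter $\boldsymbol\theta$, then $P_{kl}(x,z;g(\cdot\,;\boldsymbol\theta))$ is smooth in $(x,\boldsymbol\theta)$, and

$$|\partial_x^j\partial_{\boldsymbol\theta}^{\mathbf d}P_{kl}|\le C_{j,\mathbf d}\,(1+\sup_u g)\sum\prod_\nu\sup_u|\partial_u^{j_\nu}\partial_{\boldsymbol\theta}^{\mathbf d_\nu}g| .$$

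The sum is over the families of non-zero indices $(j_\nu,\mathbf d_\nu)$ that add up to $(j+l,\mathbf d)$. The same holds for $Q_k$.

**(iii)** The bandwidths are non-random, and $h_k\ge n^{-1+\varepsilon_0}$ for a fixed $\varepsilon_0>0$. Whenever $l_k\ge1$, also $h_k\le C_0\min_{j<k}h_j$ for a fixed $C_0$.

Condition (ii) follows from Condition (x) of Hössjer (1996). All rules in his Table 1 except the Taylor series rule have $l_k=0$. For these, (iii) allows bandwidths of unrelated orders.

**Theorem 4.1** *Under* (i)–(iii), *the estimator* (1.1) *satisfies $\mathcal R(\hat f_t)\ge c\,r_n(\infty)$, with $c$ independent of the bandwidths.*

The next result concerns arbitrary estimators.

**Theorem 4.2** *Let $2\le q\le\infty$. Uniformly in $n\ge1$ and $0\le\varepsilon\le1$,*

$$\inf\Big\{\mathcal R(\hat f):\ \sup_{f\in\Sigma}\|\rho_f\|_q\le\varepsilon\Big\}\asymp r_n\big(\varepsilon^{-q/(q+2)}\big),$$

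*where $q/(q+2)=1$ for $q=\infty$.*

*To attain this order, take a kernel satisfying* (K) *and put $\lambda=C_1\varepsilon^{-q/(q+2)}$, with $C_1$ a large constant. If $\lambda\le\lambda_n$, use $\tilde f_t$ with $h$ from* (2.3). *Otherwise use $Y(\cdot\,;\lambda_n^{-2})$.*

Hössjer's expansion is stated for one density at a time. The lower bound persists in that formulation.

**Corollary 4.1** *Let $2\le q\le\infty$, $\varepsilon_n\in[0,1]$ and $a_n>0$. Suppose a sequence of estimators satisfies $\|\rho_f\|_q=O(\varepsilon_n)$ and $E_f\|\hat f-f\|_2^2=O(a_n)$ for each fixed $f\in\Sigma$, with constants that may depend on $f$. Then $r_n(\varepsilon_n^{-q/(q+2)})=O(a_n)$.*

One use of (1.2) is to obtain a normal approximation. Call $\hat f$ *$\varepsilon$-normal* if, for every $f\in\Sigma$ and $x\in\Omega$, the law of $\hat f(x)$ is within Kolmogorov distance $\varepsilon$ of some non-degenerate normal law. The mean and variance of that law are unrestricted.

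**Theorem 4.3** *Fix $\beta>0$. For all large $n$, uniformly in $n^{-\beta}\le\varepsilon\le1/100$,*

$$\inf\{\mathcal R(\hat f):\ \hat f\text{ is }\varepsilon\text{-normal}\}\asymp r_n\big(\sqrt{\log(1/\varepsilon)}\big).$$

*The order is attained by a randomized estimator for which the approximation holds in total variation.*

*Remark 4.1.* The exponent in Theorem 4.2 can be read from (2.4). The ball $\Sigma$ has room for spikes of width $h$ and height of order $\lambda\sigma$ on a fraction $\lambda^{-2}$ of $\Omega$. An estimator with risk much smaller than $\sigma^2$ must change its effective kernel while such a spike grows. This forces a relative remainder of order at least $1/\lambda$ on the spikes, and hence $\lambda^{-1-2/q}$ in $L^q(\Omega)$.

## 5 Examples

*Example 5.1. Bounded variation.* Take $s=p=1$, so that $r_n(\lambda)=(\lambda/n)^{2/3}\wedge n^{-1/2}$. The densities in $\mathcal F$ with variation below a fixed positive bound lie in some ball $\Sigma$. They include the densities of Appendix A when the constant $\kappa$ there is small. The three theorems therefore hold for this class, which gives Table 1.

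*Example 5.2. Polynomial remainders.* Suppose $\rho_f(x)\le n^{-a}$ is required on $\Sigma\times\Omega$. The rate of the ordinary kernel estimator can then be improved if and only if $a<1/(4(s-\gamma)+2)$. For bounded variation the threshold is $1/4$.

*Example 5.3. Vanishing remainders.* No sequence of estimators with $\sup_{f\in\Sigma}\|\rho_f\|_2\to0$ attains the minimax rate. On the other hand, $\tilde f_t$ can have $\sup_{f\in\Sigma}\|\rho_f\|_\infty\to0$ and miss that rate by a factor that diverges arbitrarily slowly.

## 6 Outlook

Our constructions use knowledge of $s$ and $p$. They control the remainder in mean square at each $x$, and we have not bounded its supremum over $x$. Theorem 4.1 leaves open the cases of data-driven $h_k$ and of a growing number of iterations. The estimator behind Theorem 4.3 shows that the bound is sharp, but is not intended for practical use.

## Appendix A. Lower bounds in Theorems 4.2 and 4.3

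### Reduction to a path

Fix $\lambda\in[1,\lambda_n]$, with $h$ and $\sigma$ as in (2.3). Put $G=\lceil\lambda^2\rceil$ and $N=\lceil1/(\lambda^2h)\rceil$. Divide $\Omega$ into $N$ groups of $G$ cells each. By (2.4), the cell length $\ell=1/(NG)$ lies in $[h/4,h]$.

Let $\phi\in C^\infty$ be supported in $(0,1)$, with $|\phi|\le1$, $\int\phi=0$, and $\phi=1$ on an interval of length $\frac14$, which we call the plateau. Let $\phi_j$ be its copy on cell $j$, with the same height. Put $a=\kappa\lambda\sigma$, where $0<\kappa\le\frac14$, so that $a\le\kappa$.

Draw a density $\frac12+g$ as follows. Independently of the others, each group is left empty with probability $\frac12$. Otherwise it contributes $\theta\phi_j$ to $g$, with $j$ uniform among its cells and $\theta$ uniform on $[0,a]$.

For $i=0$ and $i=\lfloor s\rfloor+1$ we have $\|g^{(i)}\|_p\le CaG^{-1/p}\ell^{-i}$. The norm in (2.1) is therefore at most $CaG^{-1/p}\ell^{-s}\le C\kappa$. We fix $\kappa$ so small that all these densities belong to $\Sigma$.

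A *random path* is obtained by drawing $x$ uniformly from the union of the plateaus, and drawing all groups not containing $x$ as above. Let $f_0$ be the resulting density with the group of $x$ left empty. If $x$ lies in cell $j$, put $f_\theta=f_0+\theta\phi_j$ for $0\le\theta\le a$.

A given group is empty with probability $1/2$, a given cell is occupied with probability $1/(2G)$, and the plateaus have total length $1/4$. Hence, if $H\ge0$ and $\int_\Omega H(x,f)\,dx\le\bar H$ on $\Sigma$, the expectation $\mathbf E$ over paths satisfies

$$\mathbf EH(x,f_0)\le8\bar H,\qquad\mathbf E\,\frac1a\int_0^aH(x,f_\theta)\,d\theta\le8G\bar H.\tag{A.1}$$

Suppose that $\mathcal R(\hat f)\le c_0\sigma^2$. In each case below we obtain a contradiction when $c_0$ is a small enough constant. Put $T=\hat f(x)-f_0(x)$. By (A.1), Markov's inequality and $G\le2\lambda^2$, a set of paths of probability at least $\frac12$ satisfies

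$$E_0T^2\le32c_0\sigma^2,\qquad\frac1a\int_0^aE_\theta(T-\theta)^2\,d\theta\le64c_0a^2/\kappa^2.\tag{A.2}$$

On such a path put $m(\theta)=E_\theta T$. **It suffices to show that $|m'|\le1/10$ on $[0,a]$.** Indeed, for small $c_0$ we then have $|m|\le a/8$. Thus $E_\theta(T-\theta)^2\ge(3a/8)^2$ for $\theta\ge a/2$, contrary to (A.2).

The scores $S_i=\phi_j(X_i)/f_\theta(X_i)$ satisfy

$$E_\theta S_i=0,\qquad|S_i|\le4,\qquad nE_\theta S_i^2\le I:=4/\sigma^2.$$

The joint density is a polynomial in $\theta$ and is bounded above and below. This justifies all differentiations that follow. In particular,

$$m'=E_\theta\Big[T\sum_iS_i\Big],\qquad m''=E_\theta\Big[T\sum_{i\ne j}S_iS_j\Big],\qquad|m'(0)|\le12\sqrt{c_0}.\tag{A.3}$$

**Lemma A.1** *Let $V(\theta)$ be the variance of the Hájek projection of $T$ under $f_\theta$, and let $\rho(\theta)=\rho_{f_\theta}(x)$. Then $|m'|\le\sqrt{IV}$. Wherever $\rho$ is finite,*

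$$|V'|\le(4+2\sqrt{2I}\,\rho)V .$$

*Proof.* The first claim follows by replacing $T$ with its projection in (A.3).

Put $g_i=E_\theta[T\mid X_i]-m(\theta)$, so that $V=\sum_iE_\theta g_i^2$. We have $\partial_\theta E_\theta[T\mid X_i]=E_\theta[T\sum_{j\ne i}S_j\mid X_i]$ and $E_\theta g_i=0$. Hence

$$V'=\sum_iE_\theta[g_i^2S_i]+2E_\theta[TJ],\qquad J=\sum_{i\ne j}g_iS_j .$$

The first term is at most $4V$ in modulus.

The variable $J$ is orthogonal to every function of a single observation. So $E_\theta[TJ]=E_\theta[RJ]$, where $R$ is the Hájek remainder. Moreover,

$$E_\theta J^2=\sum_{i<j}E_\theta(g_iS_j+g_jS_i)^2\le2VI .$$

Since $\|R\|_{L^2}=\rho\sqrt V$, the Cauchy–Schwarz inequality completes the proof. □

### The lower bound in Theorem 4.2

Take $\lambda=\varepsilon^{-q/(q+2)}\wedge\lambda_n$. Apply (A.1) to $H=\rho_f(x)^q$, or to $H=1\{\rho_f(x)>\varepsilon\}$ if $q=\infty$. By the inequalities of Markov and Hölder, with probability at least $\frac34$ the path satisfies

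$$\int_0^a\rho(\theta)\,d\theta\le a(32G)^{1/q}\varepsilon\le8a\lambda^{2/q}\varepsilon .$$

Choose a path that also satisfies (A.2). On it,

$$\sqrt I\int_0^a\rho\le16\kappa\lambda^{1+2/q}\varepsilon\le4.\tag{A.4}$$

Lemma A.1 and Gronwall's inequality give $V(\theta)\le CV(0)\le Cc_0\sigma^2$. Thus $|m'|\le C\sqrt{c_0}\le1/10$, as required. □

### Proof of Corollary 4.1

Balls of the form (2.1) are compact in $L^1_{\rm loc}$, so $\Sigma$ is complete in $L^1[-1,1]$. For large $n$ and almost every $x$, the variable $\hat f(x)$ is square integrable under the uniform density, and hence under all $f\in\mathcal F$.

For such $n$ and $x$, dominated convergence shows that $\|R(x)\|_{L^2}$ and $\|W(x)\|_{L^2}$ are continuous in $f$. So $\rho_f(x)$ is lower semicontinuous in $f$. By Fatou's lemma, the sets

$$\{f\in\Sigma:\ \|\rho_f\|_q\le M\varepsilon_n\text{ and }E_f\|\hat f-f\|_2^2\le Ma_n\text{ for all }n\ge M\}$$

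are closed for large integers $M$. They cover $\Sigma$, so by Baire's theorem one of them has an interior point $f_*$. Since $\Sigma$ is convex, that set contains $(1-\delta)f_*+\delta\Sigma$ for some $\delta>0$.

Now repeat the preceding proof with the base density $\frac12$ replaced by $(1-\delta)f_*+\delta/2$, and $\kappa$ by $\delta\kappa$. The bound in (A.4) becomes $4M$, which affects only the choice of $c_0$. □

### The lower bound in Theorem 4.3

Take $\lambda=\sqrt{\log(1/\varepsilon)}$, which is at most $\lambda_n$ for large $n$, and a path satisfying (A.2). With $r=3\sqrt{32c_0}\,\sigma$ we have $P_0(|T|>r)\le1/9$.

The approximating normal law gives mass greater than $0.8$ to $[-r,r]$. Its absolute mean and its standard deviation are therefore at most $r$. For small $c_0$ we have $a/8\ge(1+2\lambda)r$, so

$$P_0(|T|>a/8)\le2\varepsilon+e^{-2\lambda^2}\le3\varepsilon .$$

We change measure as in Brown and Low (1996). Since $E_0(dP_\theta/dP_0)^2\le e^{a^2I}\le\varepsilon^{-1/4}$,

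$$P_\theta(|T|>a/8)\le(3\varepsilon^{3/4})^{1/2}\le\tfrac12 .$$

Thus $E_\theta(T-\theta)^2\ge\frac12(3a/8)^2$ for $\theta\ge a/2$, contrary to (A.2). □

## Appendix B. Proof of Theorem 4.1

We show that $|m''|\le C_*$ on every path of Appendix A, with $C_*$ independent of $\kappa$. The theorem then follows by taking $\lambda=\lambda_n$ and $\kappa\le1/(20C_*)$, because (A.3) gives $|m'|\le12\sqrt{c_0}+C_*a\le1/10$.

Give the $i$th summand a weight $\omega_i$ in $\hat f_1$ and in every step of (1.1). Write $T(\omega)$ for the resulting value of $\hat f_t(x)-f_0(x)$. By (i), there is a constant $C_2$ such that only observations within $C_2h_k$ of the argument contribute to the $k$th sum. For $v\in\mathbb R^n$ define

$$\|v\|_*=\max_k\sup_u\frac1{nh_k}\sum_i|v_i|\,1\{|X_i-u|\le C_2h_k\},\qquad M=1+\|\mathbf 1\|_* .$$

An interval of length $h_k$ contains more than $ynh_k$ observations with probability at most $\exp(-ynh_k)$, for $y\ge e^2$. By (iii) and a union bound over at most $2n+1$ intervals for each $k$, every moment of $M$ is bounded uniformly in $n$ and $f\in\mathcal F$.

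**Lemma B.1** *For $\omega\in[0,1]^n$ and each $r\ge1$,*

$$|D^rT(\omega)[v_1,\dots,v_r]|\le C_rM^{C_r}\prod_{l=1}^r\|v_l\|_* .$$

*Proof.* We may assume $\|v_l\|_*\le1$. Use the weights $\omega+\sum_l\theta_lv_l$, and put $\underline h_k=\min_{j\le k}h_j$. We claim that at $\boldsymbol\theta=0$,

$$\sup_x|\partial_x^j\partial_{\boldsymbol\theta}^{\mathbf d}\hat f_k(x)|\le CM^C\underline h_k^{-j}\quad\text{for all }j,\mathbf d,\tag{B.1}$$

with constants depending on $j$ and $\mathbf d$. This is immediate for $k=1$.

If (B.1) holds for $\hat f_{k-1}$, it holds for $\xi\circ\hat f_{k-1}$ by the chain rule. By (ii), the corresponding derivatives of $P_{kl}$ and $Q_{kl}$ are at most $CM^C\underline h_{k-1}^{-j-l}$.

We need only consider $|z-x|\le C_2h_k$. When $l\ge1$, (iii) then gives $|z-x|\le C\underline h_{k-1}$. So the derivatives of $P_k$, $Q_k$, $\hat\alpha_k$ and $\hat\beta_k$ are at most $CM^C\underline h_{k-1}^{-j}$.

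The factor $(x-z)/h_k$ is bounded and has derivative $1/h_k$. Hence the derivatives of $\hat\beta_kK((x-z)\hat\alpha_k/h_k)$ are at most $CM^C\underline h_k^{-j}$. Summing over the observations, with $\|\omega\|_*\le M$ and $\|v_l\|_*\le1$, proves (B.1) for $k$. Finally take $k=t$ and $j=0$. □

Let $e_i$ be the $i$th unit vector. When $\omega_i=0$, the variable $T(\omega)$ does not depend on $X_i$. So (A.3) gives

$$m''=E_\theta\sum_{i\ne j}S_iS_j\big\{T(\mathbf 1)-T(\mathbf 1-e_i)-T(\mathbf 1-e_j)+T(\mathbf 1-e_i-e_j)\big\}.$$

Fix an integer $r_0\ge3+2/\varepsilon_0$. Since $\|e_i\|_*\le n^{-\varepsilon_0}$, Taylor's formula and Lemma B.1 show that the expression in braces equals

$$\sum_{r,r'\ge1,\ r+r'<r_0}\frac{(-1)^{r+r'}}{r!\,r'!}\,\partial_i^r\partial_j^{r'}T(\mathbf 1)+O(M^Cn^{-2}).$$

It remains to bound

$$\sum_{i,j}S_iS_j\,\partial_i^r\partial_j^{r'}T(\mathbf 1)-\sum_iS_i^2\,\partial_i^{r+r'}T(\mathbf 1).\tag{B.2}$$

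Given $b\in\mathbb R^n$, let $v_1,\dots,v_{r-1}$ be independent vectors of independent random signs. Let $v_r$ be the coordinatewise product of these vectors and $b$. Averaging over the signs gives

$$E(v_1\otimes\dots\otimes v_r)=\sum_ib_ie_i^{\otimes r}.$$

Use this twice, independently, for the first sum in (B.2), and once for the second. Each sum becomes an average of values of $D^{r+r'}T(\mathbf 1)$ at vectors with entries bounded by $16$. These vectors have $\|\cdot\|_*\le16M$, so (B.2) is $O(M^C)$ by Lemma B.1. Taking expectations gives $|m''|\le C_*$. □

## Appendix C. Proof of Proposition 3.1 and the upper bound in Theorem 4.2

Until the last step of this appendix, $h\in[1/n,1]$ and $\lambda\ge1$ are arbitrary.

Fix $f$ and $x$. For $\eta\in\mathbb R^t$, let $\Psi_k(\eta)$ be the result of (3.2) with $\eta$ in place of $Y=(Y_1,\dots,Y_t)$. Let $u_k(\eta)$ be the argument of $\psi_k$. Since

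$$d\Psi_k=(1-\psi_k')\,d\Psi_{k-1}+\psi_k'\,d\eta_k,$$

the gradient of $\Psi_k$ is a probability vector. Consequently

$$|u_k(\eta)-u_k(\eta')|\le\frac2{\lambda\sigma_k}\max_{j\le k}|\eta_j-\eta_j'|.\tag{C.1}$$

Put $\pi_j=\partial\Psi_t/\partial\eta_j$ and $\Pi_j=\sum_{l\ge j}\pi_l$. With $\eta_0=0$ we have $d\Psi_t=\sum_j\Pi_j\,d(\eta_j-\eta_{j-1})$. Here $\Pi_1=1$, and for $j\ge2$,

$$\Pi_j(\eta)=1-\exp\Big(-\sum_{l\ge j}A_l(u_l(\eta))\Big),\qquad A_l(u)=\log(1+2^{-l}\cosh u).\tag{C.2}$$

Quantities written without an argument are evaluated at $y=EY$. In particular, $L_t(x,z)=\sum_j\pi_jK_{h_j}(x-z)$.

Let $Y^-$ be $Y$ with the summands containing $X_1$ deleted, and put $\varepsilon_x=\lambda^{-1}(U(x)+\lambda^{-1})$.

**Lemma C.1** *There are random variables $B_j$, independent of $X_1$, with $\|B_j\|_{L^r}\le C_r$ for every $r$, such that*

$$|\Pi_j(\eta)-\Pi_j|\le\varepsilon_x\Pi_jB_j$$

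*for all $\eta$ in the convex hull of $y$, $Y$ and $Y^-$.*

*Proof.* The case $j=1$ is trivial. Put

$$\Xi_l=\frac2{\sigma_l}\sum_{j\le l}\big(|Y_j^--y_j|+\sigma_j\sup|K|\big).$$

The variable $Y_j^-/\sigma_j$ is a sum of independent terms bounded by $\sup|K|$. Its variance is bounded, and its mean is within a constant of $y_j/\sigma_j$. Bennett's bound on the moment generating function gives $E\exp(r|Y_j^--y_j|/\sigma_j)\le C_r$ for every $r$. Since $\sum_{j\le l}\sigma_j\le4\sigma_l$, Jensen's inequality gives $Ee^{r\Xi_l}\le C_r$.

By (C.1), $|u_l(\eta)-u_l|\le\Xi_l/\lambda$ on the convex hull. Also $A_l'=(1-e^{-A_l})\tanh u$, so $|(\log A_l)'(u)|\le1\wedge|u|$. It follows that

$$\Big|\frac{A_l(u_l(\eta))}{A_l(u_l)}-1\Big|\le\frac{\Xi_l}\lambda\Big(U(x)+\frac{\Xi_l}\lambda\Big)e^{\Xi_l}\le\varepsilon_xe^{3\Xi_l}.$$

The concave function $g(A)=1-e^{-A}$ satisfies $|g(A')-g(A)|\le g(A)|A'/A-1|$. By (C.2), we may take $B_j$ to be the average of $e^{3\Xi_l}$ over $l\ge j$, with non-random weights proportional to $A_l(u_l)$. □

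*Proof of Proposition 3.1.* The remainder is $\Gamma(Y)-E\Gamma(Y)$, where $\Gamma(\eta)=\Psi_t(\eta)-\sum_j\pi_j\eta_j$. Put $D_j=K_{h_j}-K_{h_{j-1}}$. Lemma C.1 gives

$$|\Gamma(Y)-\Gamma(Y^-)|\le\frac{\varepsilon_x}n\sum_{j\ge2}\Pi_jB_j|D_j(x-X_1)| .$$

By the Efron–Stein inequality and symmetry, $\operatorname{Var}\Gamma(Y)\le nE(\Gamma(Y)-\Gamma(Y^-))^2$. Moreover, $n^{-1}\int|D_jD_l|\le C2^{-|j-l|/2}\sigma_j\sigma_l$. Using the independence in Lemma C.1, we obtain

$$\operatorname{Var}\Gamma(Y)\le C\varepsilon_x^2\sum_j\Pi_j^2\sigma_j^2\le C\varepsilon_x^2\sum_j\pi_j^2\sigma_j^2 .$$

The last step is Young's inequality applied to $\Pi_j\sigma_j=\sum_{l\ge j}2^{-(l-j)/2}\pi_l\sigma_l$.

The function $L=L_t(x,\cdot)$ integrates to one. It is supported on a subinterval of $[-1,1]$ of length at most one, so $\int L^2\ge1$. Hence

$$\operatorname{Var}L(X_1)\ge\frac14\min_b\int_{-1}^1(L-b)^2=\frac14\Big(\int L^2-\frac12\Big)\ge\frac18\int L^2 .$$

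By (K), all cross terms in $\int L^2$ are non-negative. Therefore $\operatorname{Var}W_t(x)\ge c\sum_j\pi_j^2\sigma_j^2$. □

Put $v=\sum_j\Pi_j\sigma_j$ and $\hat v=\sum_j\Pi_j(Y)\sigma_j$. Apply Lemma C.1 on the segment from $y$ to $Y$. With $\varepsilon_x\le2/\lambda$ and Hölder's inequality, it gives

$$\|\tilde f_t(x)-\tau_t\|_{L^4}\le Cv,\qquad\lambda\|\hat v-v\|_{L^4}\le Cv.\tag{C.3}$$

To bound the non-random quantities, define

$$b_k=|y_k-f(x)|,\qquad\vartheta_k=2k\lambda\sigma_k,\qquad\mu(x)=\max_{k\le t}(b_k\wedge\vartheta_k).$$

**Lemma C.2** *We have*

$$|\tau_t-f(x)|\le6\mu+2b_t,\qquad v\le C(\sigma_1+\mu/\lambda),\qquad U\le2\mu/(\lambda\sigma_1).$$

*For $f\in\Sigma$, moreover, $\|\mu\|_2^2\le C(\lambda\sigma_1)^{2-p}h^{sp}$ and $\|b_t\|_2^2\le C/n$.*

*Proof.* Put $e_k=|\tau_k-f(x)|$, so that $e_1=b_1$. The number $\tau_k$ lies between $\tau_{k-1}$ and $y_k$, and $|u-\psi_k(u)|\le\log(1+2^{k+1})\le2k$. Thus

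$$e_k\le e_{k-1}\vee b_k,\qquad e_k\le b_k+\vartheta_k .$$

Let $k_0$ be the last index with $b_{k_0}>\vartheta_{k_0}$, or $0$ if there is none. Then $b_k\le\mu$ for $k>k_0$. There are three cases.

- If $k_0=0$, then $e_k\le\mu$ for all $k$.
- If $0<k_0<t$, then $e_{k_0+1}\le2\vartheta_{k_0+1}\le6\vartheta_{k_0}\le6\mu$. Hence $e_k\le6\mu$ for all $k>k_0$.
- If $k_0=t$, then $e_t\le2b_t$.

This proves the first inequality. If $k_0=0$, then $|u_l|\le2\mu/(\lambda\sigma_1)$ for all $l$. Otherwise $\mu\ge2\lambda\sigma_1$. This proves the third.

For the second, we claim that $|u_l|>1$ implies $\lambda\sigma_l\le7\mu$. When $l\ge k_0+2$, this follows from $|y_l-\tau_{l-1}|\le7\mu$. When $2\le l\le k_0+1$, we have $\lambda\sigma_l\le\vartheta_{k_0}\le\mu$. On the other hand, $|u_l|\le1$ implies $\pi_l\le\psi_l'(u_l)\le2^{1-l}$. Summing two geometric series gives

$$v\le4\sum_l\pi_l\sigma_l\le C(\sigma_1+\mu/\lambda).$$

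Finally, (3.1) gives

$$\|\mu\|_2^2\le\sum_k\vartheta_k^{2-p}\|b_k\|_p^p\le C(\lambda\sigma_1)^{2-p}h^{sp}\sum_kk\,2^{k(1-p/2-sp)},$$

and the series converges because $sp\ge1$. Since $b_t\le C$ and $h_t<2/n$, we also have $\|b_t\|_2^2\le Ch_t^{sp}\le C/n$. □

*The upper bound in Theorem 4.2.* Suppose $\lambda=C_1\varepsilon^{-q/(q+2)}\le\lambda_n$, and take $h$ from (2.3), so that $\sigma_1=\sigma$. By (2.4) and Lemma C.2, $\|\mu\|_2\le C\sigma$. With (C.3), this yields

$$\mathcal R(\tilde f_t)\le C\sigma^2=Cr_n(\lambda).$$

Lemma C.2 also gives $\|U\|_2\le C/\lambda$. As $U\le1$, we have $\|U\|_q\le C\lambda^{-2/q}$. For large $C_1$, Proposition 3.1 and (2.2) now give

$$\|\rho_f\|_q\le C\lambda^{-1-2/q}\le\varepsilon .$$

If $\lambda>\lambda_n$, the estimator $Y(\cdot\,;\lambda_n^{-2})$ has $\rho_f=0$. By (3.1), its risk is at most $Cr_n(\infty)=Cr_n(\lambda)$. In both cases $r_n(\lambda)\le Cr_n(\varepsilon^{-q/(q+2)})$. □

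## Appendix D. The upper bound in Theorem 4.3

We encode an estimate and its scale as a point of the upper half plane $\mathbb H$. The next lemma turns independent copies of that point into an almost exactly normal variable.

**Lemma D.1** *There are absolute constants $\delta_0,c,C>0$ and, for each $k\ge1$, a randomized real function $T$ of $2k$ points of $\mathbb H$ with the following property. Suppose the points are independent copies of $Z$, and $\|Z-z\|_{L^4}\le\delta_0\varsigma$ for some $z=b+i\varsigma\in\mathbb H$. Then the law of $T$ is within total variation distance $Ce^{-ck}$ of a non-degenerate normal law. Moreover,*

$$\|T-b\|_{L^2}\le C\big(\varsigma k^{-1/2}+E|Z-\tilde Z|\big)$$

*for every coupling of $Z$ with a variable $\tilde Z$ distributed as $2b-\bar Z$.*

The proof uses the conformal barycentre of Douady and Earle (1986), Poisson rejection sampling as in Beskos and Roberts (2005), and the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21).

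> Let $\varphi$ be real analytic on a closed interval $J\subset(0,1)$, with values in $(0,1)$. From independent coins with unknown success probability $\vartheta\in J$, one can produce a coin with success probability exactly $\varphi(\vartheta)$. The number of coins used has exponential tails, uniformly in $\vartheta$.

*Proof of Lemma D.1. Step 1: the target law.* Put $\delta=8\delta_0$, which will be taken small. Call $z'$ *good* if $|z'-z|\le6\delta_0\varsigma$. Let $M_{z'}(w)=(w-z')/(w-\overline{z'})$ and $\omega=M_{z'}(Z)$. Then $|\omega|<1$, and $E|\omega|\le\delta$ if $z'$ is good.

Consider the equation $EM_{z^*}(Z)=0$, and put $\zeta=M_{z'}(z^*)$. The variable $M_{z^*}(Z)$ is a non-random unimodular multiple of $(\omega-\zeta)/(1-\bar\zeta\omega)$. The equation is therefore equivalent to

$$\zeta=F(\zeta):=(1-|\zeta|^2)\,E\frac\omega{1-\bar\zeta\omega}=(1-|\zeta|^2)\sum_{r\ge0}\bar\zeta^{\,r}E\omega^{r+1}.\tag{D.1}$$

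For good $z'$, on the disc $|\zeta|\le\frac12$ we have $|F|\le2\delta$, and $F$ has Lipschitz constant at most $6\delta$. So (D.1) has exactly one solution in that disc, and it satisfies $|\zeta|\le2\delta$.

Taking $z'=z$ defines a point $z^*$ with $|z^*-z|\le5\delta\varsigma$. For every other good $z'$ we have $|M_{z'}(z^*)|\le\frac12$. Thus all good $z'$ lead to the same $z^*$.

For $z'=z$, replacing $Z$ by $2b-\bar Z$ conjugates $\omega$, and hence $\zeta$. The integrand in (D.1) is $4$-Lipschitz in $\omega$, and $M_z$ is $(2/\varsigma)$-Lipschitz on $\mathbb H$. Comparing the two fixed points gives $|\zeta-\bar\zeta|\le CE|Z-\tilde Z|/\varsigma$. Therefore

$$|\operatorname{Re}z^*-b|=\frac{2\varsigma|\operatorname{Im}\zeta|}{|1-\zeta|^2}\le CE|Z-\tilde Z|.\tag{D.2}$$

Let $z_0$ be a coordinatewise median of the first $k$ copies. By the inequalities of Markov and Hoeffding, more than half of these copies lie within $4\delta_0\varsigma$ of $z$ with probability at least $1-e^{-k/8}$. On that event $z_0$ is good. In each coordinate, at least half of the copies are as far from $z$ as the median is. Hence $\|z_0-z\|_{L^4}\le C\varsigma$.

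In Steps 2–4 we condition on a good $z_0$, take $z'=z_0$, and allow an unlimited supply of fresh copies.

*Step 2: a small unbiased estimator of $\zeta$.* One copy yields a coin with success probability $(1+\operatorname{Re}E\omega^r)/2$. Apply the Nacu–Peres theorem to

$$\varphi(\vartheta)=\tfrac12+(\vartheta-\tfrac12)/(2\delta),\qquad|\vartheta-\tfrac12|\le\delta/2,$$

and score the outcome as $\pm2\delta$. Treat the imaginary part in the same way. This gives, for every $r\ge1$, an unbiased estimator $\hat\omega_r$ of $E\omega^r$ with $|\hat\omega_r|\le3\delta$.

Define $\hat\zeta$ recursively. Draw $r\ge0$ with probability $0.9\cdot10^{-r}$ and return

$$\hat\zeta=\frac{10^r}{0.9}\,\hat\omega_{r+1}\,\overline{\hat\zeta_1\cdots\hat\zeta_r}\;\Theta .$$

Here $\Theta=10/9$ with probability $0.9$, and $\Theta=-10\,\hat\zeta'\,\overline{\hat\zeta''}$ otherwise. The variables $\hat\zeta_j,\hat\zeta',\hat\zeta''$ are independent recursive calls.

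The mean number of direct recursive calls is $\frac19+\frac15<1$, so the recursion terminates almost surely. Induction from the leaves gives $|\hat\zeta|\le4\delta\le0.1$. By independence, $E\hat\zeta$ solves (D.1). Hence $E\hat\zeta=\zeta$.

*Step 3: an exactly normal variable.* Write

$$m_*+i\varsigma_*=\frac{z^*-\operatorname{Re}z_0}{\operatorname{Im}z_0}=i\,\frac{1+\zeta}{1-\zeta},\qquad q_\pm=\frac{1\pm m_*}{4\varsigma_*^2}-\frac18 .$$

The $q_\pm$ are fixed real analytic functions of $\zeta$ near zero. So $q_\pm=\frac18+\sum_{d\ge1}H_d^\pm(\zeta,\dots,\zeta)$, where the $H_d^\pm$ are real $d$-linear forms of norm at most $C^d$.

Draw $d$ with probability $2^{-d}$. For small $\delta$, the variable $\frac18+2^dH_d^\pm(\hat\zeta_1,\dots,\hat\zeta_d)$ lies in $[0,1]$ and has mean $q_\pm$. It therefore yields a coin with success probability $q_\pm$.

Now propose $u\sim N(0,2)$. Toss a Poisson number of $q_+$-coins with mean $(u-1)^2$, and a Poisson number of $q_-$-coins with mean $(u+1)^2$. Accept $u$ if there is no success, and otherwise start again. The accepted value has density proportional to

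$$\exp\{-u^2/4-q_+(u-1)^2-q_-(u+1)^2\}\ \propto\ \exp\{-(u-m_*)^2/(2\varsigma_*^2)\}.$$

Thus $\operatorname{Re}z_0+u\operatorname{Im}z_0$ has law $N(\operatorname{Re}z^*,(\operatorname{Im}z^*)^2)$, which does not depend on $z_0$.

*Step 4: the number of copies used.* Suppose $N$ has exponential tails, and non-negative costs $N_i$ have uniformly exponential tails given the past. Then $\sum_{i\le N}N_i$ has exponential tails, since for small $c$ both terms in

$$P\Big(\sum_{i\le N}N_i>j\Big)\le P(N>cj)+P\Big(\sum_{i\le cj}N_i>j\Big)$$

decay exponentially.

This applies at every level of the construction. The cost of $\hat\omega_r$ has exponential tails uniformly in $r$. So do the size of the subcritical tree in Step 2, the index $d$, and the number of coins per proposal. The number of proposals has exponential tails too, because with a fixed positive probability a proposal needs no coins. Hence the cost of one normal variable has exponential tails, with absolute constants.

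*Step 5: conclusion.* Let $T^*$ be the average of $\lceil c_1k\rceil$ independent outputs of Step 3. For a small constant $c_1$, Step 4 and Chernoff's bound show that the remaining $k$ copies suffice, except with probability $Ce^{-ck}$.

Run this procedure whether or not $z_0$ is good. Return the average if the copies suffice and it lies within $k\operatorname{Im}z_0$ of $\operatorname{Re}z_0$. Otherwise return $\operatorname{Re}z_0$. This defines $T$.

When $z_0$ is not good, redefine $T^*$ as an independent draw from the normal law that it has for good $z_0$. Then $T^*$ is exactly normal, with mean $\operatorname{Re}z^*$ and variance at most $C\varsigma^2/k$. We have $P(T\ne T^*)\le Ce^{-ck}$ and $\|T-T^*\|_{L^4}\le Ck\varsigma$. The Cauchy–Schwarz inequality gives $\|T-T^*\|_{L^2}\le C\varsigma k^{-1/2}$, and (D.2) finishes the proof. □

*The upper bound in Theorem 4.3.* Let $\lambda=\sqrt{\log(1/\varepsilon)}$, with $h$ and $\sigma$ from (2.3). Choose $k\asymp\lambda^2$ so that the total variation bound in Lemma D.1 is at most $\varepsilon$. Form $2k$ disjoint blocks of $n'=\lfloor n/(2k)\rfloor$ observations.

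On each block run (3.2) with sample size $n'$, initial bandwidth $h$, and a large constant $\lambda_0$ in place of $\lambda$. From now on the notation of Appendix C refers to one block. Then $\sigma_1\asymp\lambda\sigma$, and Lemma C.2 and (2.4) give

$$\|\mu\|_2+\|b_t\|_2\le C\sigma.\tag{D.3}$$

For each $x$, apply Lemma D.1 to the block values of $Z=\tilde f_t(x)+i\lambda_0\hat v$, using the same auxiliary randomness for all $x$. Call the result $\hat f(x)$.

For the analysis take $z=b+i\lambda_0v$, where $b=\tau_t$ if $\mu>\sigma_1$ and $b=f(x)$ otherwise. In the second case all $b_j\le\mu$, so $|\tau_t-b|\le\mu\le v$. By (C.3), $\|Z-z\|_{L^4}\le Cv$, with $C$ independent of $\lambda_0$. The lemma therefore applies for large $\lambda_0$, and $\hat f$ is $\varepsilon$-normal.

Lemma C.2 gives $vk^{-1/2}\le C(\sigma+\mu)$. It remains to find a coupling with

$$E|Z-\tilde Z|\le C(\sigma+\mu).\tag{D.4}$$

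If $\mu>\sigma_1$, take $\tilde Z=2b-\bar Z$. Then $E|Z-\tilde Z|\le Cv\le C\mu$.

Suppose instead that $\mu\le\sigma_1$. Let $F$ be the distribution function of $f$, and $F_{n'}$ the empirical distribution function of a block. By Komlós et al. (1975), the block can be coupled with a Brownian bridge $\mathbb B$ so that $\sup|n'(F_{n'}-F)-\sqrt{n'}\,\mathbb B\circ F|$ has $L^2$-norm $O(\log n)$. Couple a second block with $-\mathbb B$. Then

$$\Delta=n'\sup|F_{n'}+F'_{n'}-2F|\quad\text{satisfies}\quad\|\Delta\|_{L^2}\le C\log n .$$

Let $Y'$ be the vector of kernel estimates from the second block, and put $\tilde Y_j=2f(x)-Y_j'$. Each $\psi_l$ is odd, so $\tilde Z=Z(\tilde Y)=2f(x)-\overline{Z(Y')}$ has the required law. Integration by parts gives

$$d_l:=\max_{j\le l}|Y_j-\tilde Y_j|\le2\mu+C\Delta\sigma_l^2 .$$

Both $|\psi_l'(u)|$ and $|A_l'(u)|$ are at most $2^{-l}e^{|u|}$. Hence (3.2), (C.1) and (C.2) yield

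$$|Z-\tilde Z|\le d_1+C\sum_{l=2}^t2^{-l}\big(e^{|u_l(Y)|}+e^{|u_l(Y')|}\big)d_l .$$

In the present case $|u_l(y)|\le2$. The exponentials therefore have bounded $L^2$-norms, by the proof of Lemma C.1. Since $t\le C\log n$,

$$E|Z-\tilde Z|\le C(\mu+\sigma_1^2\log^2n).$$

Finally, $\lambda^2\le\beta\log n$ and $\sigma\le n^{-1/4}$, so $\sigma_1^2\log^2n\le C\sigma$. This proves (D.4).

Lemmas D.1 and C.2 now give $\|\hat f(x)-f(x)\|_{L^2}\le C(\sigma+\mu+b_t)$. By (D.3), $\mathcal R(\hat f)\le C\sigma^2=Cr_n(\lambda)$. □
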